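# On the least variance of a mixture-weight prediction with few measured qubits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum neural network is often read out on only some of its qubits, which can make its predictions noisier. Kardashin and Antipin quantified this effect for a mixture of a state of rank at most two with white noise. For each number of measured qubits, they found the unbiased observable that predicts the mixture weight with the least total variance. Their derivation uses a Lagrange functional, a Lyapunov equation, an $f$-divergence and majorization theory. Here we obtain the whole result by one application of the Cauchy–Schwarz inequality and one completion of a square. For a partial readout, the argument also proves optimality at every value of the weight and identifies all optimal observables.

## I. Introduction

In regression on quantum data, the label $\alpha$ of an $n$-qubit state $\rho_\alpha$ is predicted by the expectation of a trained observable, whose variance sets the number of shots required [1, 2]. A common way to realize the observable is to apply a circuit and then measure $m\leqslant n$ qubits. Reference [1] noticed that a small $m$ can raise the variance, and pointed to the ranks of the eigenprojectors as the cause. Restricted readouts have also been studied in connection with expressivity [3] and with metrology under imperfect detection [4, 5].

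Kardashin and Antipin [6] computed the cost of a small $m$ exactly when $\alpha$ is the weight in a noisy mixture. (For Bayesian estimation of such weights, see [7, 8].) Their main result has two parts. For $m<n$, the optimal observable has the eigenvalues $1$ and $1/(1-2^m)$ and the variance $(1-\alpha)\big(\alpha+1/(2^m-1)\big)$. For $m=n$, it is an affine function of the symmetric logarithmic derivative at $\alpha=1/2$.

The proof in [6] derives stationarity equations for a local and a global problem and matches the two. It then eliminates the eigenvalues, leaving an $f$-divergence to be maximized over projectors of fixed rank. This last step invokes Schur's theorem, the description of majorization by doubly stochastic matrices, and the monotonicity of $f$-divergences. We know of no other proof for $m<n$.

We show that no optimization over projectors is needed. An unbiased observable is traceless and has an eigenvalue of at least one, and these two facts already give the sharp bound for $m<n$. The scalar inequality involved is that of Laguerre and Samuelson [9], applied to spectra in [10]. For $m=n$, we use the classical least-squares argument of quantum estimation theory [11, 12], and claim no novelty for it. Both steps are proved in full below. The remarks on pure states and the numerical experiments of [6] are independent of this result and are not discussed.

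Section II formulates the task, and Section III records two identities for the variance. Section IV contains the proof, and Section V concludes. Appendix A evaluates the closed formulas. Appendix B, which the main proof does not use, treats states of arbitrary rank.

## II. Problem statement

Let $1\leqslant m\leqslant n$, and put $N=2^n$ and $K=2^m$. The labeled states are

$$
\rho_\alpha=\alpha\rho^{(1)}+(1-\alpha)\rho^{(2)},\qquad \alpha\in[0,1],
$$

$$
\rho^{(1)}=r|v_1\rangle\langle v_1|+(1-r)|v_2\rangle\langle v_2|,\qquad \rho^{(2)}=\frac{\mathbb 1}{N},
\tag{1}
$$

where $|v_1\rangle,|v_2\rangle$ are orthonormal and $0\leqslant r\leqslant1$. We exclude the case $n=1$, $r=1/2$, in which $\rho_\alpha$ does not depend on $\alpha$.

Applying an arbitrary unitary and measuring $m$ qubits realizes exactly the observables

$$
M=\sum_{i=1}^{K}\lambda_i\Lambda_i,
\tag{2}
$$

where the $\Lambda_i$ are mutually orthogonal projectors of rank $N/K$. The real numbers $\lambda_i$ need not be distinct. For $m=n$, every Hermitian operator has this form.

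We call $M$ *unbiased* if $\operatorname{Tr}\rho_\alpha M=\alpha$ for all $\alpha$, that is, if

$$
\operatorname{Tr}\rho^{(1)}M=1,\qquad \operatorname{Tr}\rho^{(2)}M=0.
\tag{3}
$$

The task, Eq. (11) of [6], is to minimize the *total variance*

$$
V(M)=\int_0^1\Delta^2_{\rho_\alpha}M\,d\alpha,\qquad 
\Delta^2_{\rho}M=\operatorname{Tr}\rho M^2-(\operatorname{Tr}\rho M)^2,
\tag{4}
$$

over unbiased observables of the form (2).

## III. Methods

An unbiased $M$ has $\Delta^2_{\rho_\alpha}M=\operatorname{Tr}\rho_\alpha M^2-\alpha^2$. Integrating over $\alpha$ gives

$$
V(M)=\operatorname{Tr}\rho_{1/2}M^2-\frac13 .
\tag{5}
$$

By (3), we also have $\operatorname{Tr}\rho^{(1)}M^2=1+\operatorname{Tr}\rho^{(1)}(M-\mathbb 1)^2$, and so

$$
\Delta^2_{\rho_\alpha}M=\alpha(1-\alpha)+\alpha\operatorname{Tr}\rho^{(1)}(M-\mathbb 1)^2+(1-\alpha)\operatorname{Tr}\rho^{(2)}M^2 .
\tag{6}
$$

For $m=n$, we will use the notation

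$$
\delta=\rho^{(1)}-\rho^{(2)},\qquad L=\rho_{1/2}^{-1}\,\delta,\qquad I_q=\operatorname{Tr}\delta L .
\tag{7}
$$

The state $\rho_{1/2}$ is positive definite and commutes with $\delta\neq0$, so $L$ is Hermitian and $I_q>0$. These are the symmetric logarithmic derivative and the quantum Fisher information at $\alpha=1/2$. Only their definitions are needed.

## IV. Results

We treat the partial readout first and the full readout second. Observations 1 and 2 together contain the main result of [6].

### A. Measuring $m<n$ qubits

Let $M$ be an unbiased observable of the form (2), with largest eigenvalue $\lambda_1$. An expectation cannot exceed the largest eigenvalue, and $\operatorname{Tr}\rho^{(2)}\Lambda_i=1/K$ for each $i$. The conditions (3) therefore give

$$
\lambda_1\geqslant1,\qquad \lambda_2+\dots+\lambda_K=-\lambda_1 .
$$

By the Cauchy–Schwarz inequality,

$$
\operatorname{Tr}\rho^{(2)}M^2=\frac1K\sum_{i=1}^K\lambda_i^2
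\geqslant\frac1K\left(\lambda_1^2+\frac{\lambda_1^2}{K-1}\right)
=\frac{\lambda_1^2}{K-1}\geqslant\frac1{K-1}.
\tag{8}
$$

The middle term of (6) is non-negative, so

$$
\Delta^2_{\rho_\alpha}M\geqslant(1-\alpha)\left(\alpha+\frac1{2^m-1}\right).
\tag{9}
$$

To attain this bound, take any projector $P$ of rank $N/K$ whose range contains the support of $\rho^{(1)}$. One exists because $N/K\geqslant2$. Put

$$
M_m^*=P-\frac{\mathbb 1-P}{2^m-1}.
\tag{10}
$$

Splitting $\mathbb 1-P$ into $K-1$ projectors of rank $N/K$ shows that $M_m^*$ has the form (2). It is traceless and satisfies $M_m^*\rho^{(1)}=\rho^{(1)}$. Hence it is unbiased, and the middle term of (6) vanishes. Its eigenvalues give equality in (8), so (9) is an equality for every $\alpha$.

Conversely, any minimizer of $V$ must give equality in (8). This forces $\lambda_1=1$ and $\lambda_2=\dots=\lambda_K=-1/(K-1)$. The condition $\operatorname{Tr}\rho^{(1)}M=1$ then becomes $\operatorname{Tr}\rho^{(1)}\Lambda_1=1$, so $M$ is of the form (10) with $P=\Lambda_1$. We have proved the following.

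**Observation 1.** *For $m<n$, the minimizers of the total variance are exactly the observables (10). Their eigenvalues are $1$, with multiplicity $2^{n-m}$, and $1/(1-2^m)$. For every $r$, their variance is*

$$
\Delta^2_{\rho_\alpha}M_m^*=(1-\alpha)\left(\alpha+\frac1{2^m-1}\right).
$$

*No unbiased observable of the form (2) has a smaller variance at any $\alpha\in[0,1]$.*

### B. Measuring all qubits

Put

$$
M_n^*=\frac12\mathbb 1+\frac{L}{I_q}.
\tag{11}
$$

Since $\operatorname{Tr}\rho_{1/2}L=\operatorname{Tr}\delta=0$, we have $\operatorname{Tr}\rho_{1/2}M_n^*=1/2$ and $\operatorname{Tr}\delta M_n^*=1$. These two equalities are equivalent to (3), so $M_n^*$ is unbiased.

For every unbiased $M$, including $M_n^*$ itself,

$$
\frac12\operatorname{Tr}\big[(\rho_{1/2}M_n^*+M_n^*\rho_{1/2})M\big]
=\operatorname{Tr}\left[\left(\frac{\rho_{1/2}}2+\frac{\delta}{I_q}\right)M\right]
=\frac14+\frac1{I_q}.
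$$

Expanding the square thus gives $\operatorname{Tr}\rho_{1/2}(M-M_n^*)^2=\operatorname{Tr}\rho_{1/2}M^2-1/4-1/I_q$. By (5),

$$
V(M)=\frac1{I_q}-\frac1{12}+\operatorname{Tr}\rho_{1/2}(M-M_n^*)^2 .
\tag{12}
$$

As $\rho_{1/2}$ is positive definite, the last term is positive unless $M=M_n^*$. Reading the eigenvalues off (7) and (11), we reach the second conclusion.

**Observation 2.** *For $m=n$, the unique minimizer of the total variance is (11), and the minimum is $1/I_q-1/12$. Its eigenvalues on $|v_1\rangle$, on $|v_2\rangle$ and on their orthogonal complement are*

$$
\lambda_1=\frac12+\frac2{I_q}\,\frac{r-2^{-n}}{r+2^{-n}},\qquad
\lambda_2=\frac12+\frac2{I_q}\,\frac{1-r-2^{-n}}{1-r+2^{-n}},\qquad
\lambda_{i\geqslant3}=\frac12-\frac2{I_q}.
\tag{13}
$$

This completes the solution of the task. With $u=r(1-r)$ and $W=N-1+N(N-4)u$, substitution gives the closed forms (see Appendix A)

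$$
I_q=\frac{4W}{1+N+N^2u},
\tag{14}
$$

$$
\Delta^2_{\rho_\alpha}M_n^*=\alpha(1-\alpha)+(1-\alpha)\frac{1+2Nu}{W}+(2\alpha-1)\frac{N^2u(1-4u)}{W^2}.
\tag{15}
$$

*Remark.* The derivation of (12) uses $L$ only through the relation $\rho_{1/2}L+L\rho_{1/2}=2\delta$. It therefore applies to any two distinct states, as considered in Appendix A 1 of [6]. In an eigenbasis of $\rho_{1/2}$ with eigenvalues $w_j$, take $L_{jk}=2\delta_{jk}/(w_j+w_k)$ on the support of $\rho_{1/2}$ and zero elsewhere. The minimizer is unique when $\rho_{1/2}$ is positive definite.

### C. Dependence on the number of measured qubits

For $m<n$, Observation 1 gives

$$
V(M_m^*)=\frac16+\frac1{2(2^m-1)},
$$

which strictly decreases with $m$. For $n\geqslant2$, integrating (15) gives

$$
V(M_{n-1}^*)-V(M_n^*)=\frac1{N-2}-\frac{1+2Nu}{2W}=\frac{N(1-2r)^2}{2(N-2)W}.
$$

Here $W>0$ by (14). Each additional measured qubit thus strictly lowers the optimal total variance, except for the last qubit when $r=1/2$.

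Observation 1 also shows that the uniqueness asserted after Eq. (15) of [6] needs a qualification. For $m<n$, the projector $P$ is unique only if $2^{n-m}=\operatorname{rank}\rho^{(1)}$, that is, if $m=n-1$ and $0<r<1$. Otherwise there is a continuum of minimizers, all with the same spectrum and variance.

## V. Conclusion

We have recovered the optimal observables of [6] and their variances from the inequality (8) and the identity (12). The first of these also explains the cost of a partial readout. To predict the label $1$, some outcome must be assigned a value of at least $1$. White noise produces that outcome with probability $2^{-m}$ whatever the circuit, and the remaining outcomes must cancel it on average. The least variance compatible with this cancellation is $1/(2^m-1)$.

## Appendix A: Closed formulas for the full readout

Let $r_1=r$, $r_2=1-r$ and $r_{i\geqslant3}=0$, and put $G=(1+Nr_1)(1+Nr_2)=1+N+N^2u$. Then $G-W=2(1+2Nu)$. Using $(x-y)^2=(x+y)^2-4xy$, we find

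$$
I_q=2\sum_{i=1}^N\frac{(r_i-1/N)^2}{r_i+1/N}
=4-8\sum_{i=1}^2\frac{r_i}{1+Nr_i}
=4-\frac{8(1+2Nu)}G=\frac{4W}G,
$$

which is (14). The eigenvalues (13) become $\lambda_i=1+\big[1+2Nu-G/(1+Nr_i)\big]/W$. In particular,

$$
\lambda_1-1=\frac{N(1-r)(2r-1)}W,\qquad \lambda_2-1=\frac{Nr(1-2r)}W .
$$

The first trace in (6) is therefore $N^2u(1-4u)/W^2$. Integrating (6) shows that its two traces add up to

$$
2V(M_n^*)-\frac13=\frac2{I_q}-\frac12=\frac{1+2Nu}W .
$$

Inserting both traces into (6) proves (15).

In the notation of [6], $A=1-4u$, $B=-W$ and $C=-u$. The identity $N^2u=W+1-NA$ turns (15) into

$$
\alpha(1-\alpha)+\frac{(2\alpha-1)(1-NA)A}{B^2}+\frac{2(2+N)C-\alpha\big(1+2(4+N)C\big)}{B}.
$$

This is Eq. (16) of [6], where the last $\alpha$ is printed as $a$.

Finally, put $E=1-Nr$ and $D=1-N(1-r)$, so that $D+E=2-N$. The quantum Fisher information at any $\alpha<1$ is

$$
\operatorname{Tr}\rho_\alpha^{-1}\delta^2
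=\frac1N\left[\frac{E^2}{1-\alpha E}+\frac{D^2}{1-\alpha D}+\frac{N-2}{1-\alpha}\right]
=\frac{\alpha DE-2Nu+N-1}{(1-\alpha)(1-\alpha D)(1-\alpha E)}.
$$

This is Eq. (14) of [6], once the factor $1+r$ in the definition of $D$ there is corrected to $1-r$.

## Appendix B: States of arbitrary rank

The proof of Observation 1 applies unchanged whenever $\operatorname{rank}\rho^{(1)}\leqslant2^{n-m}$. The majorization argument of [6], although presented for the model (1), identifies optimal projectors for any spectrum. We show that this extension also has a short direct proof.

Let $\rho^{(2)}=\mathbb 1/N$, and let $\rho^{(1)}\neq\rho^{(2)}$ have eigenvalues $r_1\geqslant\dots\geqslant r_N$ and eigenvectors $|v_j\rangle$. Let $\Pi_i$ project onto the $i$th group of $N/K$ consecutive eigenvectors. Put

$$
p_i=\operatorname{Tr}\rho^{(1)}\Pi_i,\qquad q=\frac1K,\qquad I_c=2\sum_{i=1}^K\frac{(p_i-q)^2}{p_i+q}.
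$$

Thus $I_c$ is the classical Fisher information of $\{\Pi_i\}$ at $\alpha=1/2$. It is positive because $p_1>q$.

**Lemma.** *The least total variance of an unbiased observable of the form (2) is $1/I_c-1/12$. It is attained at*

$$
\Lambda_i=\Pi_i,\qquad \lambda_i=\frac12+\frac2{I_c}\,\frac{p_i-q}{p_i+q}.
\tag{B1}
$$

*Proof.* Put $h=\sum_ip_iq/(p_i+q)$, so that $I_c=4(1-2h)$. Put $c=h/(1-2h)$, so that $(1+2c)h=c$ and $1+2c=4/I_c$. We shift $M$ by constants, as in the usual proof of Cantelli's inequality. For an unbiased $M$, the conditions (3) and the integral of (6) give

$$
S:=\operatorname{Tr}\rho^{(1)}\big(M-(1+c)\mathbb 1\big)^2+\operatorname{Tr}\rho^{(2)}(M+c\mathbb 1)^2=2V(M)-\frac13+2c^2 .
$$

Order the terms of (2) so that $x_i=(\lambda_i-1-c)^2$ is non-decreasing, and let $Q_k=\Lambda_1+\dots+\Lambda_k$. The numbers $\langle v_j|Q_k|v_j\rangle$ lie in $[0,1]$ and sum to $kN/K$. Hence

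$$
\operatorname{Tr}\rho^{(1)}Q_k=\sum_jr_j\langle v_j|Q_k|v_j\rangle\leqslant p_1+\dots+p_k .
$$

This is Ky Fan's bound [13], which [6] obtains from Schur's theorem. Summation by parts gives

$$
\sum_ix_i\operatorname{Tr}\rho^{(1)}\Lambda_i
=x_K-\sum_{k<K}(x_{k+1}-x_k)\operatorname{Tr}\rho^{(1)}Q_k\geqslant\sum_ip_ix_i .
$$

Minimizing each scalar quadratic separately, we get

$$
S\geqslant\sum_i\big[p_i(\lambda_i-1-c)^2+q(\lambda_i+c)^2\big]\geqslant(1+2c)^2h=c+2c^2 .
\tag{B2}
$$

Therefore $V(M)\geqslant1/6+c/2=1/I_c-1/12$.

Both inequalities in (B2) are equalities when $\Lambda_i=\Pi_i$ and

$$
\lambda_i=-c+\frac{(1+2c)p_i}{p_i+q}=1+c-\frac{(1+2c)q}{p_i+q},
$$

which is (B1). The first expression gives $\sum_iq\lambda_i=0$, and the second gives $\sum_ip_i\lambda_i=1$. This observable is thus unbiased. ∎

For any other family of projectors as in (2), with Fisher information $I_c'>0$, the same construction gives an unbiased observable of total variance $1/I_c'-1/12$. The Lemma then implies $I_c'\leqslant I_c$. The $f$-divergence of [6] is half of this Fisher information, so its maximality at $\{\Pi_i\}$ follows as well.

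## References

[1] A. Kardashin, Y. Balkybek, V. V. Palyulin, and K. Antipin. Predicting properties of quantum systems by regression on a quantum computer. arXiv:2407.08847, 2024.

[2] Y. Balkybek, A. Kardashin, V. V. Palyulin, and K. Antipin. Parametrized-circuit-free quantum regression with variance regularization. arXiv:2607.02696, 2026.

[3] I. Bashir, Y. Wang, M. Huang, K. Li, and Q. Qin. Observable-level expressivity in fixed-readout quantum neural networks. arXiv:2611.30175, 2026.

[4] Y. L. Len, T. Gefen, A. Retzker, and J. Kołodyński. Quantum metrology with imperfect measurements. arXiv:2109.01160, 2021.

[5] S. Zhou, S. Michalakis, and T. Gefen. Optimal protocols for quantum metrology with noisy measurements. arXiv:2210.11393, 2022.

[6] A. Kardashin and K. Antipin. On measurement-dependent variance in quantum neural networks. arXiv:2601.08029, 2026.

[7] T. Konrad, O. Gühne, J. Audretsch, and H. J. Briegel. Parameter estimation for mixed states from a single copy. arXiv:quant-ph/0702211, 2007.

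[8] J. I. de Vicente, J. Calsamiglia, R. Muñoz-Tapia, and E. Bagan. Estimation of quantum finite mixtures. arXiv:0910.1525, 2009.

[9] P. A. Samuelson. How deviant can you be? *Journal of the American Statistical Association*, 63:1522–1525, 1968.

[10] H. Wolkowicz and G. P. H. Styan. Bounds for eigenvalues using traces. *Linear Algebra and its Applications*, 29:471–506, 1980.

[11] C. W. Helstrom. Minimum mean-squared error of estimates in quantum statistics. *Physics Letters A*, 25:101–102, 1967.

[12] S. D. Personick. Application of quantum estimation theory to analog communication over quantum channels. *IEEE Transactions on Information Theory*, 17:240–246, 1971.

[13] K. Fan. On a theorem of Weyl concerning eigenvalues of linear transformations I. *Proceedings of the National Academy of Sciences*, 35:652–655, 1949.
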